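# Tranched Prediction Markets: Adaptive Liquidity Without Giving Up the Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-function prediction market fixes its liquidity before trading starts. Abernethy et al. (2014) proved that when every traded share counts as volume, no market can grow deeper and tighter with volume while keeping the usual guarantees. We show that the obstruction lies in how volume is counted. For any finite family of bounded securities, we construct a market with instantaneous prices, information incorporation, no arbitrage, expressiveness, one-shot incentive compatibility, and arbitrarily small worst-case loss. Its depth grows without bound and its spread vanishes as the *matched volume* $W$ grows. We prove that a volume rule admits such markets if and only if it is bounded whenever $W$ is bounded. We also find the exact asymptotic rate at which a bounded-loss market can convert fees into depth. Our market attains this rate within a factor of 12 for all securities and norms, and within $1+o(1)$ for Arrow-Debreu securities as the number of outcomes $d$ grows. In the latter setting, the optimal spread on an event is $\Theta(\sqrt{\log d/W})$.

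## 1 Introduction

**What is Adaptive Liquidity?** An automated market maker quotes a price for every bundle of securities and accepts a bounded loss in return for information (Hanson, 2003). In the Duality-based Cost Function Market Maker (DCFMM) of Abernethy et al. (2013), that loss is proportional to a depth parameter chosen in advance. The designer must therefore guess how popular the market will be. One would prefer to start with a small subsidy and let trading finance an ever deeper market with an ever smaller bid-ask spread.

**Volume-Parameterized Markets** This goal was pursued by Othman et al. (2013), Othman and Sandholm (2012), and Li and Vaughan (2013). Abernethy et al. (2014) listed five desiderata: bounded loss, no arbitrage, information incorporation, increasing liquidity, and shrinking spread. Their perspective market has all but information incorporation, and they proved that in general no history-dependent market has all five. Their notion of volume must diverge when a single bundle is bought repeatedly.

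Nueve and Waggoner (2025) proposed an adaptive version of their Smooth Quadratic Prediction Market. They proved no arbitrage and left bounded loss, information incorporation, and incentive compatibility open. Nueve et al. (2026) mix finitely many fixed cost functions, retaining no arbitrage, expressiveness, and a loss bound set by the deepest component. A further obstacle is that, when prices are the gradient of a fixed cost function, incentive compatibility rules out any fee beyond the DCFMM payment (Chen et al., 2026).

**Tranched Prediction Markets** We measure activity by the matched volume $W$. In a binary market, this is the smaller of the numbers of Yes and No shares bought. Our results are as follows.

1. **Existence (Theorem 2).** A new market satisfies the five DCFMM axioms listed by Nueve and Waggoner (2025), together with all five desiderata of Abernethy et al. (2014) with respect to $W$.
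2. **Optimality (Theorems 3 and 4).** With proportional fee $\varepsilon(v)$ at volume $v$, the greatest depth compatible with bounded loss is asymptotically $\Lambda^{-1}\int_0^W\varepsilon$, where $\Lambda$ depends only on the securities and the norm. Our market is within a universal constant of this limit.
3. **Characterization (Theorem 5).** Among volume rules that do not decrease when outcomes are split, the axioms can be met exactly for those controlled by $W$.

The market is an average of cost-function markets, which we call tranches. Most are deep. A small fraction are extremely thin and forget their inventory after each trade, so they act as a differentiable bid-ask spread. Their revenue pays for deepening the other tranches and for converting thin tranches into deep ones. Neither operation moves a price.

**Earlier Ideas Used** Financing depth from fees is due to Othman and Sandholm (2012) and Abernethy et al. (2014). Changing liquidity at a fixed price appears in Dudík et al. (2014) and Bhaskara et al. (2026). In learning terms, our deep tranches run proximal Follow-The-Regularized-Leader (FTRL) and our thin tranches run mirror descent (see McMahan, 2017). The quantity $W$ is the loss of the best expert, and Lemma 4 is a version of the nonnegative regret of FTRL (Gofer and Mansour, 2016). Trade-offs between loss and fixed liquidity go back to Chen and Pennock (2007) and Abernethy et al. (2013). Lemma 7 is the martingale construction of smooth potentials from Pisier (1975), as used by Srebro et al. (2011).

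## 2 Background and Notation

There are $d$ securities, which pay $\rho(y)\in\mathbb R^d$ on outcome $y\in\mathcal Y$. We assume $\rho(\mathcal Y)$ is compact and has at least two points, and we let $K$ be its convex hull. The best payoff and the width of a bundle $r\in\mathbb R^d$ are
$$\sigma(r)=\max_{z\in K}\langle z,r\rangle,\qquad w(r)=\sigma(r)+\sigma(-r).$$
Fix any norm $\|\cdot\|$ on bundles, with dual norm $\|\cdot\|_*$. For Arrow-Debreu (AD) securities, $K$ is the simplex $\Delta_d$ and we use $\|\cdot\|_\infty$.

### 2.1 Cost Functions, Smoothness, and Strong Convexity

Write $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. A convex differentiable $f$ is $L$-smooth if $D_f(x,x')\le\frac L2\|x-x'\|^2$. A function $R$ is $b$-strongly convex if, for all $\lambda\in[0,1]$,
$$R(\lambda p+(1-\lambda)p')\le\lambda R(p)+(1-\lambda)R(p')-\tfrac b2\lambda(1-\lambda)\|p-p'\|_*^2 .$$

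**Theorem 1** (Kakade et al., 2009, Theorem 6). *A closed convex function is $b$-strongly convex if and only if its Fenchel conjugate is $\frac1b$-smooth.*

For a closed 1-strongly convex $R:K\to\mathbb R$ and a depth $b>0$, let
$$C_b(x)=\max_{p\in K}\ \langle p,x\rangle-bR(p).$$
By Theorem 1, $C_b$ is $\frac1b$-smooth, and its gradient is the unique maximizer.

**Definition 1** (Cost of depth). $\Lambda$ is the infimum of $\sup_KR-\inf_KR$ over all closed 1-strongly convex $R:K\to\mathbb R$.

A scaled squared Euclidean norm shows $\Lambda<\infty$. Strong convexity between two points of $K$ shows $\Lambda>0$.

### 2.2 Automated Market Makers

A history is a finite sequence of bundles $h_T=(r_0,\dots,r_{T-1})$, and $h\oplus r$ appends $r$ to $h$. A market maker is any real function $\mathrm{Pay}(h,r)$ with $\mathrm{Pay}(h,0)=0$. Its spread on a bundle $u$ is
$$\mathrm{Spread}(h,u)=\mathrm{Pay}(h,u)+\mathrm{Pay}(h,-u).$$
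Each axiom below is required for all histories.

**Axiom 1** (Instantaneous Price). $\mathrm{Pay}(h,\cdot)$ is differentiable. Its gradient at $0$ is denoted $\mathrm{InstPrice}(h)$.

**Axiom 2** (Information Incorporation). $\mathrm{Pay}(h\oplus r,r)\ge\mathrm{Pay}(h,r)$.

**Axiom 3** (No Arbitrage). For all $s<T$ there is a $y$ with $\sum_{t=s}^{T-1}\mathrm{Pay}(h_t,r_t)\ge\sum_{t=s}^{T-1}\langle\rho(y),r_t\rangle$.

**Axiom 4** (Expressiveness). For each $\mu\in\operatorname{relint}K$, some $r$ has $\mathrm{InstPrice}(h\oplus r)=\mu$.

**Axiom 5** (Incentive Compatibility). For $\mu\in K$, every maximizer $r$ of $\langle\mu,r\rangle-\mathrm{Pay}(h,r)$ has $\mathrm{InstPrice}(h\oplus r)=\mu$. A maximizer exists if $\mu\in\operatorname{relint}K$.

**Axiom 6** (Bounded Loss). For a constant $B>0$, $\ \sigma(\sum_{t<T}r_t)-\sum_{t<T}\mathrm{Pay}(h_t,r_t)\le B$.

**Axiom 7** (No Overcharge). $\mathrm{Pay}(h,r)\le\sigma(r)$.

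The last two axioms refer to a volume function $V(h)\ge0$.

**Axiom 8** (Shrinking Spread). For each $u$ and $\delta>0$ there is a $v$ such that $V(h)\ge v$ implies $|\mathrm{Spread}(h,u)|\le\delta$.

**Axiom 9** (Increasing Liquidity). For each $u$ and $\delta>0$ there is a $v$ such that $V(h)\ge v$ implies $|\mathrm{Pay}(h\oplus u,u)-\mathrm{Pay}(h,u)|\le\delta$.

**Intuition of Axioms** Axioms 1–5 are history-dependent versions of those in Nueve and Waggoner (2025), with no arbitrage required for every run of consecutive trades. Axiom 7 says that no bundle costs more than it could ever pay. A DCFMM with bounded regularizer satisfies Axioms 1–7. Axioms 8 and 9, which follow Abernethy et al. (2014), describe the adaptivity it lacks.

**Definition 2** (Matched volume).
$$W(h_T)=\sum_{t<T}\sigma(r_t)-\sigma\Big(\sum_{t<T}r_t\Big)=\min_{z\in K}\sum_{t<T}\big(\sigma(r_t)-\langle z,r_t\rangle\big).$$

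Since $\sigma$ is subadditive, $W$ never decreases along a history. For AD securities, buying $r$ is the same, up to cash, as selling $\sigma(r)-r_y$ shares of each outcome $y$. So $W$ counts the complete sets that traders have jointly sold. It depends only on the trades and not on the mechanism.

### 2.3 Regularizer Construction

**Definition 3.** A *$D$-regularizer* is a function $R$ that is continuously differentiable near $K$, is 1-strongly convex on $K$, and has $D_R(z,p)\le D$ for all $z,p\in K$.

**Lemma 1.** *A $12\Lambda$-regularizer always exists. For AD securities there is a $D$-regularizer with $D=(1+o(1))\ln d$ as $d\to\infty$.*

*Proof.* Take a 1-strongly convex $R_0:K\to[0,H]$ with $H=1.01\Lambda$. On $\frac43K-\frac13K=K+\frac13(K-K)$, define
$$R_1(u)=\tfrac53\inf\big\{\tfrac43R_0(p)+\tfrac13R_0(p')\ :\ u=\tfrac43p-\tfrac13p',\ p,p'\in K\big\}.$$
Then $0\le R_1\le\frac{25}9H$. Also $R_1$ is 1-strongly convex, because $(\frac43a+\frac13a')^2\le\frac53(\frac43a^2+\frac13a'^2)$.

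Convolve $R_1$ with a smooth probability density on $\operatorname{span}(K-K)$ supported in $0.01(K-K)$. On $K+0.32(K-K)$, the result $R$ is smooth, is 1-strongly convex, and obeys the same bounds. Extend it off the affine hull by orthogonal projection. For $z,p\in K$, convexity gives
$$0.32\,\langle\nabla R(p),p-z\rangle\le R\big(p+0.32(p-z)\big)-R(p)\le\tfrac{25}9H.$$
Hence $D_R(z,p)\le\frac{25}9(1+\frac1{0.32})H<12\Lambda$.

For AD securities, let $\delta=1/(d\ln d)$ and $R(p)=(1+d\delta)\sum_y(p_y+\delta)\ln(p_y+\delta)$. By Cauchy–Schwarz, its Hessian form satisfies $(1+d\delta)\sum_yu_y^2/(p_y+\delta)\ge\|u\|_1^2$. Moreover,
$$D_R(z,p)=(1+d\delta)\sum_y(z_y+\delta)\ln\frac{z_y+\delta}{p_y+\delta}\le(1+d\delta)^2\ln(1+1/\delta)=(1+o(1))\ln d.\qquad\square$$

## 3 Tranched Prediction Markets

Throughout this section, fix a $D$-regularizer $R$ and a budget $B>0$.

### 3.1 Tranches

A *tranche* is a pair $(x,b)$ with $x\in\mathbb R^d$ and $b>0$. Its price, quote, and exposure at $z\in K$ are
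$$p=\nabla C_b(x),\qquad c(r)=C_b(x+r)-C_b(x),\qquad F(z)=C_b(x)-\langle z,x\rangle+bR(z).$$
We use three operations.

- *Executing* $r$ gives $(x+r,\ b)$.
- *Deepening* to $b'\ge b$ gives $(x+(b'-b)\nabla R(p),\ b')$.
- *Restarting* at any depth $b'>0$ gives $(b'\nabla R(p),\ b')$.

**Lemma 2.** *For every tranche and every $z\in K$, the following hold.*

*(a) $F(p)=0$ and $F(z)\ge bD_R(z,p)\ge0$. If $p\in\operatorname{relint}K$, then $F(z)=bD_R(z,p)$.*

*(b) Executing $r$ adds $c(r)-\langle z,r\rangle$ to $F(z)$.*

*(c) Deepening keeps the price and adds $(b'-b)D_R(z,p)\in[0,(b'-b)D]$ to $F(z)$.*

*(d) Restarting keeps the price and sets $F(z)=b'D_R(z,p)\le b'D$. This does not increase $F(z)$ if $b'\le b$. The new quote is at least $\sigma(r)-b'D$.*

*(e) $c(r)\le\sigma(r)$ and $0\le c(u)+c(-u)\le\min\{w(u),\|u\|^2/b\}$.*

*Proof.* Let $f(z)=\langle z,x\rangle-bR(z)$, which $p$ maximizes over $K$. Then
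$$F(z)=f(p)-f(z)=bD_R(z,p)+\langle x-b\nabla R(p),\,p-z\rangle.$$
By optimality of $p$, the last term is nonnegative, and it vanishes if $p\in\operatorname{relint}K$. This proves (a). Part (b) follows from the definitions.

Up to additive constants, deepening replaces $f$ by $f-(b'-b)D_R(\cdot,p)$, and restarting replaces $f$ by $-b'D_R(\cdot,p)$. Both are maximized at $p$, which gives the prices and exposures in (c) and (d). The claim for $b'\le b$ follows from (a). Exposure is still nonnegative after executing $r$, so
$$c(r)\ge\sigma(r)-\max_KF.\tag{1}$$
This completes (d). Part (e) holds because $c$ is convex and $\frac1b$-smooth, has gradients in $K$, and vanishes at $0$. $\square$

### 3.2 Tranched Prediction Market Design

**Definition 4** (Fee schedule). A fee schedule is a nonincreasing $\varepsilon:[0,\infty)\to(0,\frac12]$ such that $(v+B)\varepsilon(v)$ is nondecreasing. Its capital and depth functions are
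$$k(v)=\frac B4+\int_0^v\varepsilon(1-\varepsilon),\qquad b(v)=\frac{k(v)}{D(1-\varepsilon(v))}.$$

Such an $\varepsilon$ decays no faster than $1/v$, so $k(v)\to\infty$. It is locally Lipschitz, with $|\varepsilon'|\le\varepsilon/(v+B)$ almost everywhere. Since $k(v)\le(v+B)/4$, we get $|\varepsilon'|k\le\varepsilon/4\le\varepsilon(1-\varepsilon)^2$. This is the inequality $b'\ge0$, so $b$ is nondecreasing.

**Definition 5** (Tranched Prediction Market). The market keeps one tranche for each $i\in(0,1]$, with quote $c^i_t$, price $p^i_t$, and exposure $F^i_t$ at the start of round $t$. It also keeps a counter $G_t$ and a clock $v_t$. Let
$$\eta_t=2^{-t}B,\qquad G_0=0,\qquad v_t=\max_{j\le t}(G_j+\eta_j),\qquad\varepsilon_t=\varepsilon(v_t),\qquad b_t=b(v_t).$$
In round $t$, tranche $i$ is *thin*, with depth $\eta_t/(4D)$, if $i\le\varepsilon_t$. Otherwise it is *deep*, with depth $b_t$. A tranche with initial depth $b$ starts at $(b\nabla R(p_0),b)$, for a common $p_0\in K$. Round $t$ proceeds as follows.

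1. A trader requests $r_t$ and pays
$$\mathrm{Pay}(h_t,r_t)=\int_0^1c^i_t(r_t)\,di.$$
2. Every tranche executes $r_t$. The counter becomes $G_{t+1}=G_t+g_t$, where $g_t=\sigma(r_t)-c^1_t(r_t)\ge0$.
3. Tranches with $i>\varepsilon_t$ are deepened to $b_{t+1}$.
4. Tranches with $\varepsilon_{t+1}<i\le\varepsilon_t$ are *converted*: they restart at depth $b_{t+1}$.
5. Tranches with $i\le\varepsilon_{t+1}$ restart at depth $\eta_{t+1}/(4D)$.

Tranche $1$ is always deep. In round $t$ the tranches form at most $t+2$ intervals of identical states. The integral is therefore a finite sum, and a round takes $O(t+1)$ evaluations of cost functions and gradients.

### 3.3 Axiom Guarantees

**Lemma 3.** *The market satisfies Axioms 1, 2, 4, 5, and 7.*

*Proof.* The function $P=\mathrm{Pay}(h,\cdot)$ is a finite average of quotes. It is therefore convex, differentiable, and at most $\sigma$, which gives Axioms 1 and 7. Steps 3–5 change no price, so
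$$\mathrm{InstPrice}(h\oplus r)=\nabla P(r).\tag{2}$$
Axiom 2 follows from (2) and convexity:
$$\mathrm{Pay}(h,r)\le\langle\nabla P(r),r\rangle=\langle\mathrm{InstPrice}(h\oplus r),r\rangle\le\mathrm{Pay}(h\oplus r,r).$$

Any maximizer of $\langle\mu,r\rangle-P(r)$ has $\nabla P(r)=\mu$, so by (2) it moves the price to $\mu$. Now let $\mu\in\operatorname{relint}K$. The objective has gradient in $K-K$, so it suffices to maximize over $\operatorname{span}(K-K)$. On that subspace, $\sigma(r)-\langle\mu,r\rangle$ is at least a positive multiple of $\|r\|$. By (1), $\sigma-P$ is bounded. The objective thus tends to $-\infty$ as $\|r\|\to\infty$ in the subspace, and a maximizer exists. This proves Axioms 4 and 5. $\square$

Next we show that the clock keeps up with the matched volume.

**Lemma 4.** *For all $z\in K$,*
$$\sum_{t<T}\big(\sigma(r_t)-\langle z,r_t\rangle\big)\le G_T+F^1_T(z).$$
*In particular, $W(h_T)\le G_T\le v_T$.*

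*Proof.* Tranche 1 only executes and deepens. By Lemma 2(a)–(c), $F^1_T(z)\ge\sum_{t<T}(c^1_t(r_t)-\langle z,r_t\rangle)$. Add $G_T$ to both sides. For the last claim, take $z=p^1_T$. $\square$

The main step is to show that every run of trades pays for the liquidity it creates.

**Lemma 5.** *The market satisfies Axiom 3, and it satisfies Axiom 6 with bound $B$.*

*Proof.* Fix $s<T$, and let all sums run over $s\le t<T$. We will find a piecewise constant choice $j(i)\in\{i,1\}$, meaning that each of finitely many intervals uses one of the two options, with the following property. For every piecewise constant map $i\mapsto z^i\in K$, with mean $\bar z=\int_0^1z^i\,di$,
$$\sum_t\mathrm{Pay}(h_t,r_t)\ \ge\ \sum_t\langle\bar z,r_t\rangle-\int_0^1F_s^{j(i)}(z^i)\,di.\tag{3}$$

This implies both axioms. For Axiom 3, take $z^i=p_s^{j(i)}$. The integral vanishes, and $\bar z\in K$ is an average of payoff vectors, so some outcome satisfies the required inequality. For Axiom 6, take $s=0$ and $z^i=\rho(y)$. Since $v_0=B$, each initial exposure is at most $\max\{Db_0,B/4\}\le2k(B)\le B$.

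*Case 1: $v_T=v_s$.* No tranche is converted or made deeper during these rounds, and thin tranches restart at smaller depths. Lemma 2 gives
$$0\le F^i_T(z^i)\le F^i_s(z^i)+\sum_t\big(c^i_t(r_t)-\langle z^i,r_t\rangle\big).$$
Integrating gives (3) with $j(i)=i$.

*Case 2: $v_T>v_s$.* Define the *reference* of tranche $i$ in round $t$ to be tranche $1$ if $i$ is thin, and $i$ itself otherwise. Let $\hat c^i_t$ be the reference's quote for $r_t$, and let $\hat F^i_t$ be its exposure. Let $j(i)$ be the reference in round $s$.

We first bound the cost of the new liquidity. For all $i$, $t$, and $z$,
$$\hat F^i_{t+1}(z)\le\hat F^i_t(z)+\hat c^i_t-\langle z,r_t\rangle+D(b_{t+1}-b_t)+Db_{t+1}\mathbf 1[\varepsilon_{t+1}<i\le\varepsilon_t].$$
If $i$ is not converted in round $t$, its reference stays the same deep tranche, and this is Lemma 2(b),(c). If $i$ is converted, the left side is at most $Db_{t+1}$ by Lemma 2(d). The first three terms on the right then form the exposure of tranche 1 after executing $r_t$, which is nonnegative.

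Sum over $t$, use $\hat F^i_T\ge0$, and integrate with $z=z^i$:
$$\sum_t\int_0^1\hat c^i_t\,di\ \ge\ \sum_t\langle\bar z,r_t\rangle-\int_0^1F^{j(i)}_s(z^i)\,di-\sum_t\kappa_t,\tag{4}$$
where $\kappa_t=D\big[b_{t+1}-b_t+(\varepsilon_t-\varepsilon_{t+1})b_{t+1}\big]$. Since $\varepsilon(1-\varepsilon)$ is nonincreasing in $v$,
$$\begin{aligned}(1-\varepsilon_t)\kappa_t&\le D\big[(1-\varepsilon_{t+1})b_{t+1}-(1-\varepsilon_t)b_t\big]\\&=k(v_{t+1})-k(v_t)\le\varepsilon_t(1-\varepsilon_t)(v_{t+1}-v_t).\end{aligned}$$
Hence
$$\kappa_t\le\varepsilon_t(v_{t+1}-v_t).\tag{5}$$

We next bound the revenue of the thin tranches. For $i\le\varepsilon_s$, let $\tau=\tau(i)$ be the smaller of $T$ and the first round in which $i$ is deep. For $s\le t<\tau$, Lemma 2(d) gives
$$c^i_t(r_t)-\hat c^i_t\ge\sigma(r_t)-\eta_t/4-c^1_t(r_t)=g_t-\eta_t/4.$$
From round $\tau$ on, the difference is zero. Therefore
$$\sum_t\big(c^i_t(r_t)-\hat c^i_t\big)\ge G_\tau-G_s-\eta_s/2.$$

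Either $\tau=T$ or $\varepsilon_\tau<\varepsilon_s$, and in both cases $v_\tau>v_s$. So $v_\tau=G_m+\eta_m$ for some $m\in(s,\tau]$, which gives $v_\tau\le G_\tau+\eta_s/2$. Also $v_s\ge G_s+\eta_s$. Together these give
$$G_\tau-G_s-\eta_s/2\ge v_\tau-v_s.$$

Tranches with $i>\varepsilon_s$ are their own references throughout. For $s\le t<T$, we have $t<\tau(i)$ exactly when $i\le\varepsilon_t$. Integrating over $i$ yields
$$\sum_t\int_0^1\big(c^i_t(r_t)-\hat c^i_t\big)\,di\ \ge\ \int_0^{\varepsilon_s}(v_{\tau(i)}-v_s)\,di=\sum_t\varepsilon_t(v_{t+1}-v_t).\tag{6}$$
Adding (4) and (6) and applying (5) proves (3). $\square$

**Lemma 6.** *For all $h_t$ and $u$, $\ 0\le\mathrm{Spread}(h_t,u)\le\varepsilon(v_t)\,w(u)+D\|u\|^2/k(v_t)$.*

*Proof.* By Lemma 2(e), every tranche contributes a nonnegative amount. The thin tranches contribute at most $\varepsilon_tw(u)$. The deep tranches contribute at most $(1-\varepsilon_t)\|u\|^2/b_t\le D\|u\|^2/k(v_t)$. $\square$

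**Theorem 2.** *For every $B>0$ and every fee schedule $\varepsilon$, the Tranched Prediction Market satisfies Axioms 1–7 with loss at most $B$. At every history $h$, with $W=W(h)$,*
$$0\le\mathrm{Spread}(h,u)\le\varepsilon(W)\,w(u)+\frac{D\|u\|^2}{B/4+\int_0^W\varepsilon(1-\varepsilon)}.\tag{7}$$
*If $\varepsilon(v)\to0$, it also satisfies Axioms 8 and 9 for $V=W$.*

*Proof.* Lemmas 3 and 5 give Axioms 1–7. Lemmas 4 and 6 give (7), and Axiom 8 follows because $k(v)\to\infty$. Axiom 3, applied to the trades $u$ and $-u$, gives $-\mathrm{Pay}(h,u)\le\mathrm{Pay}(h\oplus u,-u)$. Combined with Axiom 2, this shows
$$0\le\mathrm{Pay}(h\oplus u,u)-\mathrm{Pay}(h,u)\le\mathrm{Spread}(h\oplus u,u).$$
Since $W(h\oplus u)\ge W(h)$, Axiom 9 follows. $\square$

## 4 Optimality of Tranched Prediction Markets

The lower bounds in this section use no axiom other than bounded loss.

### 4.1 Converting Fees into Depth

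**Definition 6** (Profile). Let $\varepsilon\ge0$ be nonincreasing and $\beta>0$ be nondecreasing on $[0,\infty)$. A market has *profile* $(\varepsilon,\beta)$ if, for all $h$ and $u$,
$$\mathrm{Spread}(h,u)\le\varepsilon(W(h))\,w(u)+\|u\|^2/\beta(W(h)).$$

A Smooth Quadratic Prediction Market with fee $\frac L2\|r\|^2$ has profile $(0,1/L)$. The Tranched Prediction Market has profile $(\varepsilon,k/D)$.

A *sign strategy* is a finite sequence of random bundles $a_j=\xi_ju_j(\xi_1,\dots,\xi_{j-1})$, where the $\xi_j$ are independent uniform signs. Define
$$\Phi(e)=\sup\ \mathbb E\Big[\sigma\Big(\sum_ja_j\Big)-\frac12\sum_j\big(e\,w(a_j)+\|a_j\|^2\big)\Big],$$
with the supremum taken over sign strategies. Exchanging suprema shows that $\Phi(e)\uparrow\Phi(0)$ as $e\downarrow0$. Let $\gamma_d=(1+o(1))\sqrt{2\ln d}$ denote the expected maximum of $d$ independent standard Gaussians.

**Lemma 7.** *$\Phi(0)=\Lambda$. For AD securities, $\Lambda\ge\gamma_d^2/2$.*

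*Proof.* Let $R$ be closed and 1-strongly convex with $-H\le R\le0$. Then $\sigma\le C_1$ and $C_1(0)\le H$. Smoothness gives $\mathbb E\,C_1(\sum a_j)\le H+\frac12\mathbb E\sum\|a_j\|^2$. Hence $\Phi(0)\le\Lambda$.

Conversely, let $U(q)=\sup\mathbb E[\sigma(q+\sum a_j)-\frac12\sum\|a_j\|^2]$. This function is convex and satisfies $\sigma\le U\le\sigma+\Phi(0)$. Strategies that begin with the step $\pm u$ show that
$$U(q+u)+U(q-u)-2U(q)\le\|u\|^2.$$
So the continuous function $t\mapsto U(q+tu)-t^2\|u\|^2/2$ is midpoint concave, and hence concave. As $U$ is also convex, it is differentiable and 1-smooth. By Theorem 1, $U^*$ is 1-strongly convex. It has domain $K$ and takes values in $[-\Phi(0),0]$ there, so $\Lambda\le\Phi(0)$.

For AD securities, take $n$ independent steps uniform on $\{\pm\gamma_d/\sqrt n\}^d$. This is a mixture of sign strategies. By the central limit theorem, its value at $e=0$ tends to $\gamma_d^2-\gamma_d^2/2$. $\square$

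**Theorem 3.**

*(a) If a market has loss at most $B$ and profile $(\varepsilon,\beta)$ with $\varepsilon(v)\to0$, then*
$$\limsup_{v\to\infty}\ \frac{\Lambda\,\beta(v)}{B+\int_0^v\varepsilon}\le1.$$

*(b) The constant $\Lambda$ is exact. For every $H>\Lambda$, $B>0$, and nonincreasing $\varepsilon:[0,\infty)\to[0,1]$, some market has loss at most $B$ and profile $(\varepsilon,\beta)$, where*
$$H\beta(v)=\frac B2+\int_0^v\frac{\varepsilon}{1+\varepsilon}.$$

*Proof.* (a) Fix $v'>v>0$, a bundle $u$ with $w(u)=1$, and a sign strategy. If a trade has a fresh uniform sign, its conditional expected payment is half the spread.

First make $N$ trades $\pm\theta u$ with independent uniform signs, where $\theta=2v'/N$. Let $S_t$ be the sum of the first $t$ signs. Then $W(h_t)=\theta(t-|S_t|)/2$. Hence $\max_t|W(h_t)-v't/N|\to0$ in probability as $N\to\infty$. The expected total payment is at most
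$$\frac{v'}N\sum_{t<N}\mathbb E\,\varepsilon(W(h_t))+\frac{N\theta^2\|u\|^2}{2\beta(0)}.$$
Because $\varepsilon$ is bounded and monotone, this tends to $\int_0^{v'}\varepsilon$. The net position $q=\theta S_Nu$ tends to $0$ in $L^1$, and $\Pr[W(h_N)\ge v]\to1$.

If $W(h_N)\ge v$, continue with the trades $\beta(v)a_j$, using new signs. By monotonicity of $W$, $\varepsilon$, and $\beta$, the conditional expected payment for each is at most
$$\tfrac12\beta(v)\big(\varepsilon(v)w(a_j)+\|a_j\|^2\big).$$
The best final payoff is at least $\beta(v)\,\sigma(\sum a_j)-\sigma(-q)$.

Take expectations in Axiom 6. Let $N\to\infty$, then $v'\downarrow v$, and then optimize the strategy. We obtain
$$\Phi(\varepsilon(v))\,\beta(v)\le B+\int_0^v\varepsilon.$$
By Lemma 7, $\Phi(\varepsilon(v))\to\Lambda$.

(b) We add a suitable fee to a perspective market in the sense of Abernethy et al. (2014). Take a closed 1-strongly convex $R$ with $-H\le R\le0$. Let $q_t$ be the net position, and put $W_t=W(h_t)$ and $b_t=\beta(W_t)$. With $c_t(r)=C_{b_t}(q_t+r)-C_{b_t}(q_t)$, charge
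$$\mathrm{Pay}(h_t,r)=c_t(r)+\varepsilon(W_t)\big(\sigma(r)-c_t(r)\big).$$
By smoothness, this market has profile $(\varepsilon,\beta)$.

We have $\sigma\le C_b\le\sigma+Hb$, and $0\le C_{b'}-C_b\le H(b'-b)$ for $b'\ge b$. Telescoping gives, for every $T$,
$$\Big|\sum_{t<T}c_t(r_t)-\sigma(q_T)\Big|\le Hb_T.\tag{8}$$
Let $g_t=\sigma(r_t)-c_t(r_t)$ and $\psi(v)=\int_0^v\frac1{1+\varepsilon}$. By (8), $\sum_{t<T}g_t\ge W_T-Hb_T=\psi(W_T)-B/2$ for every $T$. Summing by parts against the nonincreasing weights $\varepsilon(W_t)\le1$ gives
$$\sum_{t<T}\varepsilon(W_t)g_t\ge\sum_{t<T}\varepsilon(W_t)\big(\psi(W_{t+1})-\psi(W_t)\big)-\frac B2\ge Hb_T-B.$$
By (8), total payments are then at least $\sigma(q_T)-B$. $\square$

**Corollary 1.** *Fix a fee schedule with $\varepsilon\to0$, and use the regularizers of Lemma 1. Among bounded-loss markets with a profile $(\varepsilon,\beta)$, the asymptotic depth of the Tranched Prediction Market is optimal within a factor of $12$. For AD securities, the factor is $1+o(1)$ as $d\to\infty$.*

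*Proof.* Since $k(v)/(B+\int_0^v\varepsilon)\to1$, Theorem 3(a) bounds the factor by $D/\Lambda$. Apply Lemmas 1 and 7. $\square$

Taking $\varepsilon\equiv0$ in Theorem 3(a) gives $\beta\le B/\Lambda$ at every volume. A purely quadratic spread therefore cannot finance unbounded depth.

### 4.2 The Optimal Spread for AD Securities

We now drop the assumption of a profile. For an event $A$, let $\mathbf 1_A$ be the bundle that pays $1$ on $A$. Define the *spread constant* of a market by
$$\mathsf s=\lim_{v\to\infty}\ \sup_{h:\,W(h)\ge v}\ \sqrt{W(h)}\ \max_A\ \mathrm{Spread}(h,\mathbf 1_A).$$

**Theorem 4.** *As $d\to\infty$, every bounded-loss AD market has $\mathsf s\ge(1-o(1))\sqrt{(\ln d)/4}$. For every $B>0$, some Tranched Prediction Market with loss at most $B$ has $\mathsf s\le(1+o(1))\sqrt{(\ln d)/2}$.*

*Proof.* For the upper bound, let $a=\sqrt{D/8}$ and $\varepsilon(v)=a/\sqrt{v+\max\{4a^2,B\}}$. This is a fee schedule, and $k(v)\sim2a\sqrt v$. Adding a riskless bundle does not change this market's spread, so we may apply (7) to $\mathbf 1_A-\frac12\mathbf 1$. That bundle has norm $\frac12$ and width at most $1$. Hence $\mathsf s\le a+D/(8a)=\sqrt{D/2}$, and Lemma 1 applies.

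The lower bound adapts the random-sign argument for experts (Cesa-Bianchi and Lugosi, 2006). Take any $c>\max\{\mathsf s,0\}$. Fix a history with $W\ge1$ so large that, on all its extensions, every event has spread at most $c/\sqrt W$. Continue with $T$ trades $\xi_t\mathbf 1_{A_t}$, where the signs and events are independent and uniform.

Up to a riskless bundle of mean zero, each trade is a uniform vector $u_t\in\{\pm\frac12\}^d$. The expected best payoff is therefore $(\gamma_d+o(1))\sqrt T/2$ as $T\to\infty$.

Let $\lambda=\mathbb E\,\sigma(u_t)=\frac12-2^{-d}$. After $t$ of these trades, the matched volume $W_t$ is at least $1+\sum_j\sigma(u_j)-\sigma(\sum_ju_j)$. For each $\delta>0$, Hoeffding's inequality shows that $\Pr[W_t<(1-\delta)\lambda t]$ is exponentially small in $t$. Since $W_t\ge1$, it follows that $\mathbb E\,W_t^{-1/2}\le(1+o(1))(\lambda t)^{-1/2}$.

Expected payments are thus at most $(c+o(1))\sqrt{T/\lambda}$. Bounded loss forces $c\ge\gamma_d\sqrt\lambda/2$, which is $(1-o(1))\sqrt{(\ln d)/4}$ as $d\to\infty$. $\square$

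## 5 Tranched Prediction Markets with Other Volume Rules

We now determine which other notions of volume could be used. For an AD history $h$ on $d$ outcomes, let $h^{(2)}$ be the history on $2d$ outcomes in which each bundle $r$ becomes $(r,r)$. It describes the same bets after an irrelevant coin flip is added to the outcome.

**Definition 7** (Volume rule). A volume rule assigns a number $V(h)\ge0$ to each AD history, for every $d\ge2$, such that $V(h^{(2)})\ge V(h)$.

Examples include the number of trades, $\sum_t\|r_t\|_p$, $\sum_tw(r_t)$, and $W$.

**Theorem 5.** *For a volume rule $V$, the following are equivalent.*

*(a) For every $d$, some AD market satisfies Axioms 1–9 with respect to $V$.*

*(b) For every $d$, some AD market satisfies Axioms 6–8 with respect to $V$.*

*(c) For every $d$ and $m$, $V$ is bounded on the $d$-outcome histories with $W\le m$.*

*Proof.* Under (c), sufficiently large $V$ forces arbitrarily large $W$, so Theorem 2 gives (a). Clearly (a) implies (b).

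Assume (b), and fix $d$ and $m$. Take the market on $2d$ outcomes, with loss bound $B$. Let $u=(m+B+1)(\mathbf 1,-\mathbf 1)\in\mathbb R^{2d}$.

Suppose $W(h)\le m$, and let $y$ be an outcome attaining the minimum in Definition 2. By Axiom 7, the market maker's profit after $h^{(2)}$ is at most $m$ in both copies of $y$. The bundle $u$ pays $m+B+1$ in the first copy, so Axiom 6 forces $\mathrm{Pay}(h^{(2)},u)\ge1$. The second copy likewise forces $\mathrm{Pay}(h^{(2)},-u)\ge1$. Thus $\mathrm{Spread}(h^{(2)},u)\ge2$.

Let $v$ be the threshold in Axiom 8 for $u$ and $\delta=1$. It does not depend on $h$, and $V(h)\le V(h^{(2)})<v$. $\square$

**Relation to the Impossibility Theorem** Suppose $V$ diverges under repeated purchase of any nonzero bundle. Then Axiom 7 follows from Axioms 2, 3, and 8. Indeed, if $h'$ is $h$ followed by $n$ copies of $r$, then as $n\to\infty$,
$$\mathrm{Pay}(h,r)\le\mathrm{Pay}(h',r)=\mathrm{Spread}(h',r)-\mathrm{Pay}(h',-r)\le o(1)+\sigma(r).$$
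Such a $V$ violates (c), because repeating one bundle from the empty history leaves $W=0$. Theorem 5 therefore recovers an impossibility of the kind proved by Abernethy et al. (2014).

Even when every risky share counts as volume, the failure can be confined to histories where some price is nearly zero.

**Corollary 2.** *Let $V(h)=\sum_tw(r_t)$ and $\delta>0$. An AD Tranched Prediction Market with $\varepsilon(0)\le\delta$ and $\varepsilon\to0$ satisfies Axioms 8 and 9 for $V$ on the histories at which every instantaneous price exceeds $\delta$.*

*Proof.* All tranches with $i>\varepsilon_0$ coincide with tranche 1, and the others have total weight at most $\delta$. At such a history $h_T$, every coordinate of $p^1_T$ is therefore positive. Lemma 2(a) gives $F^1_T\le Db_T\le2k(v_T)\le(v_T+B)/2$.

Now use $w(r)\le\sum_y(\sigma(r)-r_y)$ and apply Lemma 4 at each vertex of the simplex. This gives $V(h_T)\le d(3v_T+B)/2$, so large $V$ forces a large clock. Lemma 6 gives Axiom 8. Since the clock never decreases, Axiom 9 follows as in Theorem 2. $\square$

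## 6 Conclusion

**Recap** A market can start from an arbitrarily small subsidy and become arbitrarily deep and tight while satisfying Axioms 1–7. Matched volume determines when this is possible, and $\Lambda$ determines how quickly.

**Limitations** Our market is not path independent. This is unavoidable, since round trips raise $W$ and must eventually change the quotes. Incentive compatibility concerns a single trade, as in Nueve and Waggoner (2025). The thin tranches make it cheap to move the instantaneous price within the current spread, so that price should be read with a tolerance of order $\varepsilon_t$.

**Future Directions** The market in Theorem 3(b) attains the exact constant, but we do not claim Axioms 1–5 for it. Whether all the axioms are compatible with the exact constant for every family of securities remains open. So does the factor $\sqrt2$ in Theorem 4.
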